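# Iteration Complexity of Data-Dependent Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subspace clustering groups unlabeled points by writing each one as a sparse combination of the others. Its data-dependent variant, DD-SSC, refines the ℓ₁ solution through a sequence of reweighted ℓ₁ problems. Extra iterations are known to repair some wrong representations, and we ask how many can be needed. For $n$ points in $\mathbb R^d$, we show that DD-SSC can pass through $\lfloor n/(4d)\rfloor^{d-3}$ wrong representations before settling on the right one. In fixed dimension this is within a factor $O(n^3)$ of the number of all possible supports. Deciding whether it ever settles on the right one is PSPACE-complete. Randomness in the data is no protection either. Given nearly arbitrary inliers and $2d$ random outliers, with high probability some feature transformation and column scaling force $\exp(d^{1/3-o(1)})$ iterations, although these operations leave the supports of the local minimizers unchanged. Both lower bounds hold for every setting of the method's two parameters.

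## 1 INTRODUCTION

Many data sets lie near several low-dimensional subspaces, and subspace clustering seeks to learn which points belong together. Self-expressive methods regress each point on the rest and use the coefficients as affinities (Elhamifar and Vidal, 2013). The regressions decouple, so we consider one point at a time.

**Definition 1** *Let $X\in\mathbb R^{d\times n}$ have nonzero columns, each an outlier or an inlier of one of several subspaces. Fix an inlier $y$, the* target, *and denote the other columns by $x_j$. A* representation *is a vector $z$ with $\sum_j z_jx_j=y$. It is* basic *if the columns it uses are linearly independent, and* subspace optimal *if they all lie in the subspace of $y$.*

The standard method, ℓ₁-SSC, takes a representation of least ℓ₁ norm. It solves one linear program, and its success can be certified by a dual vector (Soltanolkotabi and Candès, 2012). However, it is sensitive to correlations and column norms. Xin et al. (2017) therefore proposed DD-SSC, which applies a penalty from sparse Bayesian learning (Tipping, 2001) through reweighted ℓ₁ minimization (Candès et al., 2008; Wipf and Nagarajan, 2010).

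Two theorems support their proposal. The first says that, for suitable parameters, further iterations preserve a subspace optimal solution and on certain data are bound to find one. The second says that the supports of the local minimizers are unchanged under $X\mapsto WXS$, where $W$ is invertible and $S$ is invertible and diagonal. They also remark that the cost is proportional to that of ℓ₁-SSC.

The remark is true of a single iteration, which leaves the number of iterations open. Finite termination of such schemes is classical (Mangasarian, 1996). Rates for reaching *approximate* stationarity are known for concave-convex procedures (Yurtsever and Sra, 2022) and for other sparse Bayesian solvers (Ollila et al., 2026). None of this says when the support becomes correct, and we know of no superpolynomial lower bound for this iteration. One might even expect it to be fast, since each step whitens the data and then optimizes over all representations at once.

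After Section 2 develops the necessary tools, Section 3 establishes the following:

- DD-SSC can need $(n/d)^{\Theta(d)}$ iterations, and can use only wrong points until the last one.
- Deciding whether DD-SSC succeeds is PSPACE-complete. Unless NP = PSPACE, its successes cannot all be explained by efficiently checkable certificates.
- A superpolynomially slow instance is almost always present among the transformed copies $WXS$ of a data set with random outliers.

The closest earlier results concern other algorithms. Exponential runs and PSPACE-completeness are known for the simplex method (Klee and Minty, 1972; Fearnley and Savani, 2015) and for $k$-means (Vattani, 2011; Roughgarden and Wang, 2016). We borrow two ideas from this tradition and from symmetric threshold networks: counters built at geometrically separated scales (Goles and Olivos, 1981; Vattani, 2011), and the use of a counter to clock a circuit (Orponen, 1996). Our contributions are the realization of such networks inside DD-SSC and their embedding in random data. The latter contrasts with $k$-means, which takes polynomial expected time on randomly perturbed data from any initialization (Arthur et al., 2011).

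## 2 DD-SSC AS A DISCRETE DYNAMICAL SYSTEM

**The Iteration:** Fix $\alpha\ge0$ and $q>0$. Starting from weights $w^{(0)}_j=1$, equations (13) and (14) of Xin et al. (2017) compute

$$z^{(\tau)}\in\arg\min_z\ \sum_j w_j^{(\tau-1)}|z_j|\quad\text{s.t. }\sum_jz_jx_j=y,\tag{1}$$

$$w_j^{(\tau)}=\Big[x_j^\top\Big(\alpha I+\sum_l\big(z_l^{(\tau)}\big)^2x_lx_l^\top\Big)^{-1}x_j\Big]^q.\tag{2}$$

For $\alpha=0$ we take the limit, so points outside the span of the current support have infinite weight. We call $(\alpha,q)=(0,\frac12)$ the *canonical* setting. It corresponds to the Bayesian penalty, and in it every iteration after the first commutes with $X\mapsto WXS$.

To resolve ties, we keep the current iterate if it is optimal and otherwise take the lexicographically first optimal basic representation. No ties occur in our constructions.

**Upper Bounds:** The following is an instance of the standard descent argument. All proofs are in the supplementary material.

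**Proposition 1** *Let $n\ge d$. In the canonical setting the iterates become constant after at most $(en/d)^d$ iterations. If $X$ has $\kappa$-bit integer entries and $0<\eta<1$, then only $O(d^2(\kappa+\log d)/\eta)$ iterations lower the weighted cost in (1) by a fraction $\eta$ or more.*

**Proximal Networks:** Suppose the data form tight bundles around the coordinate vectors $e_i$, and $y=\mathbf 1$. The iterates then pick one point from each bundle, and each choice slightly alters the weights seen by the other bundles. The following model describes this interaction. Throughout, $d\ge4$ and $u=e_{d-1}-e_d$.

**Definition 2** *A* proximal network *has units $i=1,\dots,d$, each with a finite set of states and an initial state. State $t$ of unit $i$ carries a bias $h_i(t)\in\mathbb R$ and a vector $v_i(t)\in\mathbb R^d$ that is orthogonal to $\mathbf 1$ and $u$ and vanishes in coordinates $1,\dots,i$. At each tick all units move simultaneously, unit $i$ going from its state $t_i$ to the maximizer of*

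$$F_i(t)=h_i(t)+\Big\langle v_i(t),\sum_{j\ne i}v_j(t_j)\Big\rangle-\|v_i(t)-v_i(t_i)\|^2.\tag{3}$$

*The network has* margin *$\mu$ if, throughout the run, each maximizer beats all other states by at least $\mu$. A unit is* trivial *if it has one state, with $v_i=0$ and $h_i=0$. The last three units must be trivial.*

We convert a network into data as follows. Put $\beta=1/(1+\alpha)$ and $y=\mathbf 1$. A trivial unit contributes the point $e_i$. Every other unit contributes one point per state,

$$x_i(t)=e_i+\varepsilon v_i(t)+\varepsilon^2\big[s_i(t)(e_i-e_d)+\chi_i(t)e_d\big].\tag{4}$$

Here $\chi_i(t)$ equals 1 for the initial state and 0 otherwise, and

$$s_i(t)=\frac{\chi_i(t)}{2q}-\frac{\|v_i(t)\|^2}{2}+\beta\big(\|v_i(t)\|^2-h_i(t)\big).\tag{5}$$

**Lemma 1** *There is $C=C(\alpha,q)$ such that the following holds. Let a network have margin $\mu\in(0,1]$, with all $\|v_i(t)\|$ and $|h_i(t)|$ at most $R$, where $R\ge1$. Let $0<\varepsilon\le\mu(dR)^{-C}$. Then $z^{(\tau)}$ is supported exactly on the points $x_i(t_i)$, where $(t_i)$ is the configuration after $\tau-1$ ticks.*

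*This remains true if $y$ and the data points are each moved by at most $\varepsilon^3$, and if any number of unit vectors $x$ with $|\mathbf 1^\top x|\le\frac12$ are added.*

Next we add a correct subspace that becomes attractive only on a signal from the network. Write $g=\sum_iv_i(t_i)$, and let $g_d$ be its last coordinate.

**Lemma 2** *For the unperturbed data of Lemma 1, suppose that some $\gamma\in(0,R]$ satisfies $|g_d+\gamma|\ge\mu$ throughout the run. After enlarging $C$, we can add two points $p_\pm$ with these properties:*

1. *They span a plane that contains $y$ and no other data point.*
2. *The iterates follow the run up to and including the first configuration with $g_d+\gamma<0$, or forever if there is none.*
3. *All later iterates are supported on $\{p_+,p_-\}$.*

*In the canonical setting, a rational network with given rational $\mu$ and $\gamma$ yields rational data in polynomial time.*

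## 3 ANALYSIS OF THE RUNNING TIME

**Worst-Case Behavior:** The last term of (3) penalizes movement. A constant pull can offset it exactly for a move of one step, after which a far smaller unit decides whether that step is taken. A large unit can therefore reset a small one, wait for it to finish counting, and repeat.

**Lemma 3** *Let $m\ge1$, $b\ge2$, $K=3b$ and $a_i=(10K^2)^{-i}$. Let $f_1,\dots,f_m$ be orthonormal and orthogonal to $\mathbf 1$ and $u$, with $f_i$ vanishing in coordinates $1,\dots,i$. Put $f_{m+1}=0$. Give units $1,\dots,m$ the states $0,\dots,K$, the initial state $0$, and the vectors*

$$v_i(t)=a_i\,t\,f_i+a_{i+1}\psi(t)f_{i+1},\tag{6}$$

*where $\psi(t)=-3K,\,0,\,1$ for $t\equiv0,1,2\pmod 3$ respectively. Let all other units be trivial. There are rational biases, bounded by 1, for which the margin is $a_{m+1}^2/2$ and:*

1. *Unit 1 reaches $K$, needs at least $b^m$ ticks to do so, and stays there.*
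2. *Unit $m$ makes at least $b^{m-1}$ sweeps $0,1,\dots,K$, at one step per tick, and is otherwise in state $0$ or $K$.*

This counter needs only one dimension per digit, which gives our first main result.

**Theorem 1** *For all $\alpha\ge0$, $q>0$, $d\ge4$ and $n\ge8d$, there are a data set of at most $n$ points in $\mathbb R^d$, a target $y$ in a two-dimensional subspace, and a number*

$$T\ge\lfloor n/(4d)\rfloor^{d-3}$$

*such that $z^{(1)},\dots,z^{(T)}$ are distinct and use no point of that subspace, while every later iterate is subspace optimal.*

Together with Proposition 1, this shows that the canonical worst case is $(n/d)^{\Theta(d)}$. For fixed $d$, the exponent of $n$ lies between $d-3$ and $d$. The instance has the usual clustering form: apart from three outliers, its points lie in $d-2$ subspaces of dimension at most four.

By Proposition 1, stopping at a tolerance keeps the number of canonical iterations polynomial in the input size and $1/\eta$. On these instances, however, any stop before the final step returns a representation with no correct neighbor.

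**Predicting Success:** Whether every ℓ₁ minimizer is subspace optimal can be decided by linear programming. One would like a comparable test for DD-SSC.

**Theorem 2** *Given rational data $X$, a target $y$, and the list of points in its subspace, deciding whether canonical DD-SSC ends at a subspace optimal representation is PSPACE-complete. This holds even when that subspace is a plane containing three data points.*

In these instances a two-term representation of $y$ can be found by trying all pairs, so the difficulty lies entirely in the algorithm's trajectory. Unless P = PSPACE, no condition checkable in polynomial time is both necessary and sufficient for success.

**Transformations of Random Data:** The instances above are finely tuned, so one may hope that random data avoid them. But the invariance theorem of Xin et al. (2017) invites us to treat all the matrices $WXS$ as the same problem, and this family is very large.

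**Theorem 3** *Fix $\alpha\ge0$, $q>0$ and $c\ge2$, and let $d\le T\le\exp(o(d^{1/3}))$. Let $X$ consist of at most $d^c$ points of $\mathbb R^d$, namely:*

- *a target $y$ and arbitrary other inliers, each at angle at least $d^{-c}$ from the line through $y$;*
- *at least $2d$ independent outliers, uniform on the unit sphere.*

*With probability tending to one as $d\to\infty$, there are a matrix $W$ of condition number $T^{O(1)}$ and an invertible diagonal $S$ such that the first $T$ iterates on $WXS$ are distinct and use only outliers.*

*In the canonical setting we may also require either that $W=I$ or that $WXS$ has unit-norm columns.*

Thus rescaling the points of a typical data set, or changing its features and normalizing as usual, can make DD-SSC superpolynomially slow.

The proof projects the data along the span of $d-r$ outliers. There are exponentially many ways to choose them, and one of the resulting $r$-dimensional images reproduces the counter to exponential accuracy. This is similar in spirit to the approximation of arbitrary numbers by random subset sums (Lueker, 1998).

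## 4 CONCLUSION

The coupling that lets DD-SSC adapt its weights to the data also lets it count and simulate circuits. Its improvement over ℓ₁-SSC can consequently arrive exponentially late, and predicting it is PSPACE-complete. The invariance of its minimizers does not extend to its running time, even on random data.

These results concern the iteration (1)–(2) in exact arithmetic and do not cover the EM implementation. The transformation in Theorem 3 depends on the data. The running time on untransformed random data remains open, as does the exact exponent in Theorem 1.

## SUPPLEMENTARY MATERIAL

### A Proof of Proposition 1

For a basic $z$ with $k$ nonzeros, let $A$ have the columns $z_jx_j$ with $z_j\neq0$, and put $V(z)=\det(A^\top A)^{1/(2k)}$. The weights (2) equal $\|A^+x_j\|$ on the range of $A$ and are infinite elsewhere. In particular, $z$ has weighted cost $k$.

The next iterate $z'$ uses only points in this range. Either it has fewer than $k$ nonzeros, or its matrix is $A'=AU$, where $U$ is square with column norms $w_j|z_j'|$. In the second case, Hadamard's inequality and the AM–GM inequality give

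$$V(z')/V(z)=|\det U|^{1/k}\le\frac1k\sum_jw_j|z'_j|.$$

The right side is below 1 unless $z'=z$. Hence no support is revisited, and there are at most $\sum_{k\le d}\binom nk\le(en/d)^d$ supports.

For integer data put $\Lambda=(d2^\kappa)^d$. Cramer's rule gives $\Lambda^{-1}\le|z_j|\le\Lambda$ on the support. The Gram determinant of the active columns is an integer between 1 and $\Lambda^{2k}$, so $\Lambda^{-1}\le V\le\Lambda^2$. Each support size therefore allows at most $1+3\eta^{-1}\log\Lambda$ iterations that gain a fraction $\eta$. ∎

### B Proofs of Lemmas 1 and 2

We use the usual dual certificate. Suppose that $z$ is basic and positive on its support. If some $\lambda$ satisfies $\langle\lambda,x_j\rangle=w_j$ on the support and $|\langle\lambda,x_j\rangle|<w_j$ off it, then $z$ is the unique solution of (1).

In this section $O(\cdot)$ hides factors bounded by a fixed polynomial in $dR$, whose coefficients depend on $\alpha$ and $q$. These factors come from norms of the network parameters and from Taylor remainders of matrix inversion near $I$ and of $x\mapsto x^q$. For large $C$, each $O(\varepsilon)$ term below is thus smaller than any prescribed constant multiple of $\mu$.

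**Proof of Lemma 1.** We treat the perturbed data directly. Suppose that the current iterate uses the columns $B=[x_i(t_i)]$, and let $M=[v_i(t_i)]$. Then $M$ is strictly lower triangular, $\mathbf 1^\top M=0$ and $M\mathbf 1=g$. We have $B=I+\varepsilon M+O(\varepsilon^2)$, and the coefficients are

$$B^{-1}y=\mathbf 1-\varepsilon g+O(\varepsilon^2)>0.$$

Up to a common factor, the weights are $w(x)=(x^\top Qx)^q$, where

$$Q=I-\beta\varepsilon\big(M+M^\top-2\,\mathrm{diag}[g]\big)+O(\varepsilon^2).\tag{7}$$

Define $\omega_i=Q_{ii}^q$, so that $\omega=\mathbf 1+2q\beta\varepsilon g+O(\varepsilon^2)$.

Consider a point $x=x_i(t)$ of a nontrivial unit, with parameters $v,s,\chi$. The vector $v$ vanishes in coordinates up to $i$, and row $i$ of $M$ vanishes in coordinates from $i$ on. So $e_i^\top v=e_i^\top Mv=0$, and

$$x^\top Qx=Q_{ii}+\varepsilon^2\big(\|v\|^2+2s-2\beta\langle v_i(t_i),v\rangle\big)+O(\varepsilon^3).$$

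Since $v\perp\mathbf 1$, we also have

$$\langle\omega,x\rangle=\omega_i+\varepsilon^2\big(2q\beta\langle g,v\rangle+\chi\big)+O(\varepsilon^3).$$

Raise the first expression to the power $q$, subtract the second, and substitute (5). This gives

$$w(x)-\langle\omega,x\rangle=-2q\beta\varepsilon^2\big(F_i(t)+\|v_i(t_i)\|^2\big)+O(\varepsilon^3).\tag{8}$$

For a trivial unit the left side is $O(\varepsilon^3)$.

Let $(t_i')$ be the next configuration, and define $\lambda$ by $\langle\lambda,x_i(t_i')\rangle=w(x_i(t_i'))$ for all $i$. By (8), $\lambda-\omega=O(\varepsilon^2)$. Therefore $\langle\lambda-\omega,x_i(t)\rangle$ varies with $t$ only by $O(\varepsilon^3)$, and for $t\ne t_i'$,

$$w(x_i(t))-\langle\lambda,x_i(t)\rangle=2q\beta\varepsilon^2\big(F_i(t_i')-F_i(t)\big)+O(\varepsilon^3)>0.$$

Also $\langle\lambda,x_i(t)\rangle=1+O(\varepsilon)>0$. An added unit vector has $w(x)=1+O(\varepsilon)$ and $|\langle\lambda,x\rangle|\le\frac12+O(\varepsilon)$. The new basis has coefficients $\mathbf 1+O(\varepsilon)>0$, so $\lambda$ certifies it.

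In the first iteration all weights equal 1. Taking $\omega=\mathbf 1$ turns the right side of (8) into $-\varepsilon^2\chi_i(t)+O(\varepsilon^3)$, and the same argument selects the initial states. Induction completes the proof. ∎

**Proof of Lemma 2.** Choose $\theta\in[\frac12,1)$, depending only on $q$, with $\theta^{1/q-2}\ge\frac12$. Put

$$N=d^2\theta^{1/q-2}\ge2d,\qquad\rho_0^2=\frac{N-d}2,\qquad\rho^2=\rho_0^2(1+2\beta\varepsilon\gamma),\qquad p_\pm=\frac\theta d(\mathbf 1\pm\rho u).$$

Then $y=\frac d{2\theta}(p_++p_-)$. Each $e_i$ is at distance at least $\frac12$ from $\mathrm{span}(\mathbf 1,u)$, so no other data point lies in this plane. In the first iteration $\langle\lambda,p_\pm\rangle=\theta+O(\varepsilon)\in(0,1)$, so the new points are unused.

Now suppose the current iterate encodes a configuration. We have $Mu=0$, $\mathbf 1^\top M=0$ and $g\perp\mathbf 1,u$. Hence (7) gives

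$$p_\pm^\top Qp_\pm=\frac{\theta^2}{d^2}\big[N+4\beta\varepsilon\rho_0^2(g_d+\gamma)\big]+O(\varepsilon^2).$$

With $A=4q\beta\rho_0^2/N\ge q\beta$, it follows that

$$w(p_\pm)=\theta\big[1+A\varepsilon(g_d+\gamma)\big]+O(\varepsilon^2),\qquad\langle\omega,p_\pm\rangle=\theta+O(\varepsilon^2).$$

If $g_d+\gamma\ge\mu$, the certificate of Lemma 1 remains valid.

If $g_d+\gamma\le-\mu$, take $\lambda=[1+A\varepsilon(g_d+\gamma)]\omega+\lambda'$, with $\lambda'\in\mathrm{span}(\mathbf 1,u)$ chosen so that $\langle\lambda,p_\pm\rangle=w(p_\pm)$. Then $\lambda'=O(\varepsilon^2)$. Every other point has $\langle\lambda,x\rangle>0$ and, by (8), slack $A\varepsilon|g_d+\gamma|+O(\varepsilon^2)>0$. So the next iterate uses exactly $p_\pm$.

It remains to show that this iterate is fixed. For $\alpha=0$ all other weights are infinite. For $\alpha>0$ the matrix inverted in (2) is $\alpha I+\frac12(\mathbf 1\mathbf 1^\top+\rho^2uu^\top)$. Let $Q'$ be $\alpha$ times its inverse, and use the weights $(x^\top Q'x)^q$. The eigenvalues of $Q'$ are $\nu$ along $\mathbf 1$, $\nu'$ along $u$, and 1 elsewhere. Since $\rho^2\ge d/2$, we have $\nu'\le\nu\le\alpha/(\alpha+2)$ and

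$$\frac{p_\pm^\top Q'p_\pm}{\|p_\pm\|^2}\le\frac{\nu+\nu'}2,\qquad Q'_{ii}\ge\frac{\nu+\nu'}2+\Big(\frac12-\frac1d\Big)(1-\nu).$$

Moreover $\|p_\pm\|^{2q}=\theta+O(\varepsilon)$ and $w(p_+)=w(p_-)$. So $\lambda=w(p_+)\mathbf 1/\theta$ is a certificate.

In the canonical setting take $\theta=\frac12$ and a rational $\varepsilon$. The argument needs $\rho^2$ only up to $O(\varepsilon^2)$, so a rational approximation of $\rho$ of polynomial length suffices. ∎

### C Proofs of Lemma 3 and Theorem 1

**Proof of Lemma 3.** Congruences are modulo 3. Put $h_i(t)=a_i^2t+a_{i+1}^2H_i(t)$, where $H_i(0)=0$ and

$$H_i(t+1)-H_i(t)=\begin{cases}\frac32-K&\text{if }i<m\text{ and }t\equiv1,\\21K^2&\text{otherwise.}\end{cases}$$

Set $t_0=1$ by convention, and write $\Delta=t-t_i$ and $\Psi=\psi(t)-\psi(t_i)$. By (3) and (6),

$$F_i(t)-F_i(t_i)=a_i^2\big[(1+\psi(t_{i-1}))\Delta-\Delta^2\big]+a_{i+1}^2\big[H_i(t)-H_i(t_i)+t_{i+1}\Psi-\Psi^2\big],$$

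where the terms in $\Psi$ are omitted for $i=m$. As $|\Psi|\le4K$, the second bracket is at most $25K^3$ in absolute value. The second summand is thus at most $a_i^2/24$ in absolute value. We obtain three rules, each with margin at least $a_{i+1}^2/2$.

- *If $t_{i-1}\equiv0$, unit $i$ moves to 0.* The first bracket grows by at least $K$ whenever $t$ decreases by one.
- *If $t_{i-1}\not\equiv0$ and $t_i=K$, it stays.* The first bracket is at most $-2$ for $\Delta<0$.
- *If $t_{i-1}\equiv1$ and $t_i<K$, it advances by one, except that it waits when $i<m$, $t_i\equiv1$ and $t_{i+1}<K$.* The first bracket vanishes for $\Delta\in\{0,1\}$ and is at most $-2$ otherwise. For $\Delta=1$, the second bracket equals $t_{i+1}-K+\frac12$ when $i<m$ and $t_i\equiv1$, and is at least $K^2$ in all other cases.

Two properties hold initially and are preserved by these rules.

(i) *If $t_{i-1}\equiv2$, then $t_i=K$.* Unit $i-1$ enters such a state only when $t_i=K$, and unit $i$ stays at $K$ during that tick. Unit $i-1$ leaves at the next tick.

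(ii) *If $0<t_i<K$, then $t_{i-1}\equiv1$.* At the previous tick we must have had $t_i<K$ and $t_{i-1}\equiv1$. If $i>1$, then (ii) at that tick gave $t_{i-2}\equiv1$, so unit $i-1$ waited.

By (i), the rules cover every configuration of the run. By (ii), no unit is reset partway from 0 to $K$.

Let $T_i$ be the duration of such a passage, so $T_m=K$. For $i<m$, going from $3j$ to $3j+3$ takes one tick that resets unit $i+1$, a full passage of unit $i+1$, and two more ticks. Hence $T_i=b(T_{i+1}+3)$, and each passage of unit $i$ contains $b$ passages of unit $i+1$. Both claims follow. ∎

**Proof of Theorem 1.** Take $m=d-3$, $b=\lfloor n/(4d)\rfloor$, and the Helmert vectors

$$f_i=\frac{(d-i-1)e_{i+1}-\sum_{k>i+1}e_k}{\sqrt{(d-i)(d-i-1)}},\qquad 1\le i\le m.$$

They satisfy the hypotheses of Lemma 3. Write $-\phi_i$ for the last coordinate of $f_i$, so that $0<\phi_{i+1}\le2\phi_i$. Then

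$$|g_d+a_1\phi_1t_1|\le\sum_{i\ge2}4Ka_i\phi_i\le a_1\phi_1/6.$$

Put $\gamma=(K-\frac12)a_1\phi_1$. We always have $|g_d+\gamma|\ge a_1\phi_1/3$, and $g_d+\gamma<0$ exactly when $t_1=K$.

Apply Lemmas 1 and 2 with a sufficiently small $\mu$. The number of points is $(3b+1)(d-3)+6\le n$. The configurations up to the first one with $t_1=K$ are distinct, since a repetition would trap the deterministic run in a cycle. By Lemma 3 there are more than $b^{d-3}$ of them. ∎

### D Proof of Theorem 2

**Membership.** A basic representation has polynomial bit length, and the finite canonical weights are square roots of rationals. Sums of such roots can be compared in polynomial space, because the existential theory of the reals is in PSPACE (Canny, 1988). Each iteration can therefore be performed in polynomial space by enumerating supports. By Proposition 1 the simulation terminates.

**The Circuit.** Fix a polynomial-space machine and an input. Let halting configurations be their own successors, and let one configuration bit indicate acceptance. If every bit is stored together with its negation, one step of the machine is computed by a monotone circuit of polynomial size.

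Two layers of NOR gates compute an AND of ORs. So one step is computed by a NOR circuit of depth $D\ge4$ whose wires join consecutive layers. Identify its output layer with its input layer. This gives layers indexed modulo $D$, with $G$ gates in total. Give the acceptance gate in layer 0 one extra outgoing wire that leads nowhere.

**The Network.** Take the counter of Lemma 3 with $b=D$, choosing $m$ of polynomial size so that $b^{m-1}$ exceeds the number of configurations. Add a unit with states $\{0,1\}$ for each gate. Initially layer 0 holds the starting configuration and all other gates are 0.

Place these units in the first $m+G$ coordinates, and make all later units trivial. We need a direction $f_i$ for each counter unit, $f_o$ for each gate $o$, and $f_e$ for each wire $e$. Let each be $\frac12(1,1,-1,-1)$ on its own block of four further coordinates, with the extra wire on the last block.

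Put $\delta=a_{m+1}/(10G)$ and $\delta'=\delta/(10G)$. For a gate $o$ with $\deg(o)$ incident wires, set

$$v_o(t)=t\Big[\delta f_o+\delta'\sum_{e\text{ leaving }o}f_e-\delta'\sum_{e\text{ entering }o}f_e\Big],\qquad h_o(t)=t\,\delta'^2\big(\deg(o)+\tfrac12\big).$$

Finally add $\delta\sum_oc_o(t)f_o$ to $v_m(t)$, with control values defined as follows for $l=1,\dots,D$:

- $c_o(2l-1)=1$ if $o$ is in layer $l$;
- $c_o(2l)=-2$ if $o$ is in layer $l-1$;
- all other values are 0.

This changes each $F_m(t)$ by at most $11G\delta^2<a_{m+1}^2/8$, so the counter runs as before.

**The Run.** Let $c=c_o(t_m)$, and let $k$ be the number of neighbors of $o$ that are in state 1. The gains in $F_o$ from switching on and from switching off are, respectively,

$$\delta^2(c-1)+\delta'^2\big(\tfrac12-k\big)\qquad\text{and}\qquad-\delta^2(c+1)-\delta'^2\big(2\deg(o)+\tfrac12-k\big).$$

So $c=0$ holds the gate and $c=-2$ clears it. When $c=1$, a gate in state 0 switches on exactly if $k=0$. All margins are at least $\delta'^2/2$.

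During a sweep of unit $m$, layers $l$ and $l+1$ are zero when state $2l-1$ is reached. Layer $l$ therefore computes its NOR values from layer $l-1$, which is cleared at the next tick. Each sweep thus performs one machine step.

Only the extra wire touches the last coordinate. Hence $g_d=-\delta'/2$ when the acceptance gate is on, and $g_d=0$ otherwise. Lemma 2 with $\gamma=\delta'/4$ and $\mu=\delta'^2/2$ produces, in polynomial time, data on which DD-SSC ends subspace optimal exactly when the machine accepts. ∎

### E Proof of Theorem 3

Constants in this section may depend on $\alpha$, $q$ and $c$.

**Reduction to Gaussians.** Rotations and rescalings can be absorbed into $W$ and $S$, and the law of the outliers is rotation invariant. We may therefore rotate the inliers by a uniformly random orthogonal matrix, and rescale so that $y$ and the outliers are independent standard Gaussian vectors.

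An inlier at angle $\varphi$ from $y$ then has a uniformly distributed direction in $y^\perp$. It is thus proportional to $\zeta+ty$, where $\zeta$ is standard Gaussian and independent of $y$ and the outliers, and

$$|t|\le\frac{\|\zeta\|}{\|y\|\sin\varphi}.$$

The vectors $\zeta$ of different inliers may be dependent, which will not matter.

**The Pattern.** Let $r=\lceil\log_2T\rceil+4$, so that $r\ge\log_2d$ and $r^3=o(d)$. Take the counter from the proof of Theorem 1 in dimension $r$, with $b=2$. Place it in the last $r$ coordinates of $\mathbb R^d$, after $d-r$ trivial units. It visits at least $2^{r-3}\ge2T$ distinct configurations and has margin $e^{-O(r)}$. So Lemma 1 applies with $\varepsilon=e^{-C_0r}$ for any large constant $C_0$. Put $\delta=\varepsilon^4$.

Let $\hat x_1,\dots,\hat x_{k-1}\in\mathbb R^r$ be the points contributed by the last $r$ units, so $k\le7r$. Define

$$\Pi=\mathbf 1\mathbf 1^\top/r,\qquad J=\Pi+\delta(I-\Pi).$$

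Let $\mathcal A\subset\mathbb R^{r\times k}$ consist of all matrices

$$J\big[\delta^2(\mathbf 1+\xi_0),\ \delta(\hat x_1+\xi_1),\ \dots,\ \delta(\hat x_{k-1}+\xi_{k-1})\big],\qquad\|\xi_j\|_\infty\le\delta.$$

Its elements have Frobenius norm $o(1)$, and its volume is at least $\delta^{4rk}=e^{-o(d)}$. Its standard Gaussian measure is therefore

$$p=(1-o(1))(2\pi)^{-rk/2}\,\mathrm{vol}(\mathcal A)\ge e^{-o(d)}.$$

**The Pattern Occurs.** Let $Y\in\mathbb R^{d\times k}$ consist of $y$ and $k-1$ designated outliers $x_1,\dots,x_{k-1}$. Set aside a pool of $\lceil3d/2\rceil$ other outliers. For each subset $L$ of the pool with $|L|=d-r$, choose from the pool data an orthonormal basis $U_L\in\mathbb R^{d\times r}$ of $\mathrm{span}(L)^\perp$.

Call $L$ *good* if $U_L^\top Y\in\mathcal A$, and let $Z$ count the good sets. Each $L$ is good with probability $p$, so $\mathbb EZ\ge2^{d/2}e^{-o(d)}$.

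Choose a constant $\eta>0$ so small that each $L$ has at most $2^{d/4}$ sets $L'$ with $|L\setminus L'|<\eta d$. Suppose instead that $j=|L\setminus L'|\ge\eta d$, and put $P=U_L^\top U_{L'}$. Given the pool, the pair $(U_L^\top Y,U_{L'}^\top Y)$ is Gaussian, with density at most

$$(2\pi)^{-rk}\det(I-P^\top P)^{-k/2}.$$

Given the points of $L\cap L'$, the ranges of $U_L$ and $U_{L'}$ are independent uniform $r$-dimensional subspaces of a space of dimension $r+j$. The determinant therefore has Wilks' distribution: it is distributed as a product of independent $\mathrm{Beta}(\frac{j-i+1}2,\frac r2)$ variables, $i=1,\dots,r$ (Muirhead, 1982). For $a\ge h+1$,

$$\mathbb E\,\mathrm{Beta}(a,b)^{-h}=\frac{\Gamma(a-h)\Gamma(a+b)}{\Gamma(a)\Gamma(a+b-h)}=\exp O\Big(\frac{bh}{a-h}\Big).$$

Consequently $\mathbb E\det(I-P^\top P)^{-k/2}=\exp O(r^2k/d)=1+o(1)$. Both sets are thus good with probability at most $(1+o(1))p^2$, and

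$$\mathbb EZ^2\le2^{d/4}\,\mathbb EZ+(1+o(1))(\mathbb EZ)^2=(1+o(1))(\mathbb EZ)^2.$$

By Chebyshev's inequality, $Z\ge\frac12\mathbb EZ$ with probability $1-o(1)$.

**The Remaining Points.** Let $X_L$ be the matrix of the points in $L$. Call a point *spare* if it is in neither $L$ nor $Y$. Each spare point is proportional to some $\zeta+ty$ as above, with $t=0$ for outliers. Call $L$ *regular* if, for a large constant $C_1$:

- the singular values of $X_L$ and the absolute entries of $X_L^+y$ lie in $[d^{-C_1},d^{C_1}]$;
- the designated outliers have norm at most $d^{C_1}$;
- every spare point has $\|\zeta\|\le d^{C_1}$, $|t|\le d^{C_1}$ and $\|(I-\Pi)U_L^\top\zeta\|\ge d^{-C_1}$.

Conditioning on $L$ being good constrains only $U_L^\top Y$. It leaves unchanged the joint law of $X_L$, the vectors $\zeta$, and the components of $Y$ in $\mathrm{span}(L)$. Gaussian tail and small-ball bounds, with a union bound over polynomially many events, show that a good $L$ is regular with conditional probability $1-o(1)$. The expected number of good irregular sets is thus $o(\mathbb EZ)$. By Markov's inequality, with probability $1-o(1)$ some $L$ is both good and regular.

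**The Transformation.** For such an $L$ define

$$Wx=\big(\mathrm{diag}[X_L^+y]^{-1}X_L^+x,\ \ \delta^{-2}J^{-1}U_L^\top x\big)\in\mathbb R^{d-r}\times\mathbb R^r.$$

Its condition number is at most $\delta^{-3}d^{O(1)}=T^{O(1)}$. It acts on the data as follows:

- $Wy$ is within $\delta\sqrt r$ of $\mathbf 1$.
- The points of $L$ become nonzero multiples of $e_1,\dots,e_{d-r}$.
- For each designated outlier, $\delta Wx_j$ is within $\delta d^{O(1)}$ of $(0,\hat x_j)$.
- For each spare point, $W(\zeta+ty)$ has norm at least $\delta^{-3}d^{-O(1)}$, and its coordinate sum is at most $\delta^{-2}d^{O(1)}$ in absolute value.

The exponents of $d$ here do not depend on $C_0$. For large $C_0$ we therefore have $\delta d^{O(1)}\le\varepsilon^3$, and each normalized spare point satisfies $|\mathbf 1^\top x|\le\frac12$. With the corresponding column scaling $S$, the matrix $WXS$ meets the hypotheses of Lemma 1. Its first $2T$ iterates are distinct, and they use only points of $L$ and designated outliers.

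Finally consider the canonical setting. Neither (1) nor (2) is affected by $W$, so $XS$ has the same iterates as $WXS$.

Alternatively, let $\Sigma=I+o(1)$ be the matrix inverted in (2) after the first iteration on $WXS$. Normalize the columns of $\Sigma^{-1/2}WX$. Unweighted ℓ₁ minimization on this matrix is the second iteration on $WXS$, up to a rescaling of the variables. All later iterations commute with the transformation, so the same supports follow, of which at least $2T-1\ge T$ are distinct. ∎
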